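# A Short Convergence Proof for Alternating Minimization in Low Rank Neural Network Training

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sheen's alternating minimization (AM) method trains a low rank ReLU classifier by minimizing a quadratically regularized cross entropy in one variable at a time. His main theorem asserts subsequential convergence to a stationary point. I give a two-paragraph proof that, when each update moves downhill to an exact local minimum, the iterates are bounded and every cluster point is stationary in each coordinate in Clarke's sense. The proof covers all data, all starting points and every positive regularization parameter. Two examples show that the original statement has to be read in this way. In the first, the cluster points are not jointly stationary, and zero does not even lie between their one-sided partial derivatives. In the second, the local minimum is chosen by distance alone, and the method cycles through non-stationary points.

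**Keywords:** neural networks, alternating minimization, piecewise convexity, Clarke subdifferential, convergence.

**AMS subject classifications:** 65K10, 90C26, 49J52.

## 1 Introduction

Minimizing in one variable at a time is an attractive way to train a small network, because no step size has to be chosen. Sheen [9] used this method for brain wave classification. Theorem 2.1 of [9] states that if the inner weights $(r,p)$ are updated to the nearest local minimum, then a subsequence of the iterates converges to a point where the objective $F$ satisfies

$$\nabla_{b,w}F=0,\qquad 0\in\partial_{r,p}F. \tag{1.1}$$

In this paper, I shorten the proof and determine which of the natural readings of this statement is true.

The argument in [9] has two stages. A decrease estimate (Proposition 2.3 there) is obtained by treating separately the outer weights, the minima inside a convex piece, and the minima at a kink. Then the interval between the left and right derivatives in each coordinate is passed to the limit. This interval is not continuous in the other variables, and information on separate coordinates does not give joint stationarity. In fact, *(1.1) is false if $\partial_{r,p}$ means the joint subdifferential, and also if it means these intervals.* No proof can give either version. What I prove is (1.1) coordinate by coordinate, with Clarke's subgradients.

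My contributions are: 1) *a short proof of this form of the theorem for exact downhill updates, with an explicit decrease constant*, 2) *a sign condition under which the interval version also holds*, 3) *counterexamples to the other readings.* The case analysis of [9] is replaced by one midpoint inequality on the longest convex piece of a step. The limit of subdifferentials is replaced by the definition of Clarke's derivative. No result of [9] is used.

Several ideas come from earlier work. Piecewise convexity and the plan of first showing that the steps vanish are in [9], which has the only earlier proof I know. Rister and Rubin [8] study piecewise convexity of general ReLU networks, and Milne [5] studies the strong convexity supplied by weight decay. Monotonicity along each step is a classical hypothesis, see Ortega and Rheinboldt [6, chapter 14] and Bertsekas [1]. It is also well known that coordinate descent can stall at a kink [11] or cycle [7], and Tseng [10] gives conditions that exclude such behavior. My examples produce these two effects within Sheen's model.

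Section 2 sets up the method and proves the theorem. Section 3 gives the examples, which the proof does not need. Section 4 contains closing remarks.

## 2 Neural Network and Coordinate Minimization

### 2.1 Classification Model

Let $x_1,\dots,x_S\in\mathbb R^D$ be the data, with labels $c_s\in\{1,\dots,C\}$. The parameters form a vector $\theta=(b,w,r,p)\in\mathbb R^N$. With $\varphi(u)=\max(u,0)$ and $H$ hidden neurons, put

$$u_{si}=\sum_{j=1}^J r_{ij}\,(x_s\cdot p_j),\qquad z_{sn}=b_n+\sum_{i=1}^H w_{ni}\,\varphi(u_{si}).$$

For $\lambda>0$, the objective (called MQRCE in [9]) is

$$F(\theta)=\frac\lambda2|\theta|^2+L(\theta),\qquad L=\sum_{s=1}^S\Big(\log\sum_{n=1}^C e^{z_{sn}}-z_{sc_s}\Big)\ge0. \tag{2.1}$$

The function $F$ is locally Lipschitz, and its partial derivatives in $(b,w)$ are continuous. Clarke's directional derivative is

$$F^\circ(\theta;v)=\limsup_{\theta'\to\theta,\ t\downarrow0}\frac{F(\theta'+tv)-F(\theta')}{t}. \tag{2.2}$$

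The subdifferential $\partial F(\theta)$ is the convex hull of all limits of gradients at points tending to $\theta$. It is compact, and $F^\circ(\theta;v)=\max\{g\cdot v: g\in\partial F(\theta)\}$ [3, Proposition 2.1.2 and Theorem 2.5.1]. For a coordinate $\xi$ with unit vector $e_\xi$, the $\xi$-components of the subgradients therefore form the interval

$$\partial_\xi F(\theta):=[-F^\circ(\theta;-e_\xi),\ F^\circ(\theta;e_\xi)]. \tag{2.3}$$

### 2.2 Alternating Minimization and Piecewise Convexity

On a line parallel to a coordinate axis, every $u_{si}$ is affine and so changes sign at most once. These sign changes cut the line into at most

$$K:=SH+1$$

pieces. On each piece every $z_{sn}$ is affine. Since log-sum-exp is convex [2, section 3.1.5], *$L$ is convex on each piece.*

The AM method visits the $N$ coordinates cyclically. Let $\theta_k$ be the point after $k$ single-coordinate updates, so that the outer iterates of [9] are the $\theta_{lN}$. As in the analysis of [9], the minimizations are exact. I take "nearest local minimum" to mean the one reached by going downhill:

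**(D)** *$\theta_{k+1}$ is a local minimizer of $F$ on the current coordinate line, and $F$ is non-increasing along the segment from $\theta_k$ to $\theta_{k+1}$.*

Such a step exists, because $F$ is piecewise strictly convex on the line and tends to infinity. The updates of $b$ and $w$ satisfy (D) because $F$ is convex in each of these coordinates. This reading agrees with [9], where every update is said to lower $F$ and the old point is placed in an interval adjoining the new minimum. Section 3.2 shows that measuring nearness by distance alone makes the theorem false.

### 2.3 Convergence Analysis

**Theorem 2.1.** *Let $\lambda>0$, let the data and $\theta_0$ be arbitrary, and let every update satisfy (D). Then*

$$F(\theta_k)-F(\theta_{k+1})\ge\frac{\lambda}{4K^2}\,|\theta_{k+1}-\theta_k|^2. \tag{2.4}$$

*The iterates are bounded, and every cluster point $\bar\theta$ satisfies*

$$\nabla_{b,w}F(\bar\theta)=0,\qquad 0\in\partial_\xi F(\bar\theta)\ \text{ for every coordinate $\xi$ of $(r,p)$}. \tag{2.5}$$

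*In particular, a subsequence of the outer iterates converges to such a point.*

*Proof:* Cut the segment from $\theta_k$ to $\theta_{k+1}$ into at most $K$ pieces on which $L$ is convex. Let the longest piece run from $\alpha$ to $\alpha'$, in the direction of travel. By (D) and (2.1),

$$F(\alpha')\le F\Big(\frac{\alpha+\alpha'}2\Big)\le\frac{F(\alpha)+F(\alpha')}2-\frac\lambda8|\alpha'-\alpha|^2 .$$

So $F$ drops by at least $\frac\lambda4|\alpha'-\alpha|^2$ on this piece, and it does not rise on the others. Since $|\alpha'-\alpha|\ge|\theta_{k+1}-\theta_k|/K$, this gives (2.4). The iterates are bounded because $\frac\lambda2|\theta_k|^2\le F(\theta_k)\le F(\theta_0)$. Summing (2.4) shows that $|\theta_{k+1}-\theta_k|\to0$.

Now let $\theta_{k_j}\to\bar\theta$ and fix a coordinate $\xi$. Let $\zeta_j$ be the point produced by the first update of $\xi$ after $\theta_{k_j}$. It comes at most $N$ steps later, so $\zeta_j\to\bar\theta$. By (D), there are $t_j\downarrow0$ with $F(\zeta_j\pm t_je_\xi)\ge F(\zeta_j)$. Then (2.2) gives $F^\circ(\bar\theta;\pm e_\xi)\ge0$, that is, $0\in\partial_\xi F(\bar\theta)$. If $\xi$ belongs to $(b,w)$, then $\partial F/\partial\xi$ is continuous and vanishes at every $\zeta_j$, so it vanishes at $\bar\theta$. □

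Summing (2.4) over one cycle gives Proposition 2.3 of [9] with $\eta=\lambda/(4K^2)$. The second paragraph needs only local minimality and vanishing steps. Hence (2.5) also holds under any other reading of "nearest" for which that proposition is true.

### 2.4 Other Notions of Stationarity

Let $\partial_{r,p}F(\theta)$ be the set of $(r,p)$-parts of the vectors in $\partial F(\theta)$. The inclusion in (1.1) has two other natural readings:

- **(J)** $0\in\partial_{r,p}F(\bar\theta)$.
- **(I)** For every coordinate $\xi$ of $(r,p)$, zero lies between the left and right derivatives of $F$ in $\xi$ at $\bar\theta$.

Each implies the inclusions in (2.5). For (I), this is because both one-sided derivatives belong to (2.3), as one sees by taking $\theta'=\theta$ and $\theta'=\theta\pm te_\xi$ in (2.2).

Regard $L$ as a smooth function of $b$, $w$ and the activations $\varphi(u_{si})$. Let $a_{si}$ be its derivative in the activation $\varphi(u_{si})$ at $\theta$. For $v$ with only $(r,p)$ components, the mean value theorem gives, as $\theta'\to\theta$ and $t\downarrow0$,

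$$\frac{F(\theta'+tv)-F(\theta')}t=\lambda\,\theta\cdot v+\sum_{s,i}a_{si}\frac{\varphi(u_{si}(\theta'+tv))-\varphi(u_{si}(\theta'))}t+o(1). \tag{2.6}$$

The sum does not involve the $(b,w)$-part of $\theta'$. Thus $\partial_{r,p}F$ is also the Clarke subdifferential of $F$ with $(b,w)$ frozen.

The next result shows that (I) can fail at a cluster point only where a convex kink meets a concave one.

**Proposition 2.2.** *Fix $\theta$ and a coordinate $\xi$ of $(r,p)$. Put $u'_{si}=\partial u_{si}/\partial\xi$ and $Z=\{(s,i):u_{si}(\theta)=0,\ u'_{si}(\theta)\neq0\}$. If the $a_{si}$ with $(s,i)\in Z$ are all nonnegative or all nonpositive, then $\partial_\xi F(\theta)$ is the interval between the left and right derivatives in $\xi$.*

*Proof:* Take $v=\pm e_\xi$ in (2.6). Each quotient in the sum equals $\pm\gamma_{si}u'_{si}(\theta')$ with $\gamma_{si}\in[0,1]$. If $u_{si}(\theta)\ne0$, then eventually $\gamma_{si}=\varphi'(u_{si}(\theta))$. So $\partial_\xi F(\theta)$ has length at most $\sum_Z|a_{si}u'_{si}|$. It contains the right and left derivatives, whose difference is $\sum_Z a_{si}|u'_{si}|$. Under the sign condition, they must be its end points. □

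In particular, (I) holds at every cluster point in Theorem 2.1 at which at most one $u_{si}$ vanishes. If none vanishes, then $F$ is smooth nearby and $\nabla F(\bar\theta)=0$.

## 3 Counterexamples

Both examples have $C=2$ and $H=J=1$. As in [9], the data are centered and the classes have equal size. A second hidden neuron with zero weights stays at zero, so the same runs occur with the choice $H=2J$ made in [9].

In this section $p_1,p_2,\dots$ denote the components of the single vector $p$. Put $\beta=b_1-b_2$ and $\omega=w_1-w_2$. Let $y_s=1$ on class 1 and $y_s=-1$ on class 2. Then

$$L=\sum_s\ell(y_sz_s),\qquad z_s=\beta+\omega\,\varphi(r\,x_s\cdot p),\qquad \ell(t)=\log(1+e^{-t}).$$

Here $\ell'(t)=-\sigma(-t)$, where $\sigma(t)=1/(1+e^{-t})$.

### 3.1 Failure of Joint and Interval Stationarity

**Proposition 3.1.** *For $\lambda=1$, there are data and a starting point such that, under rule (D), both (I) and (J) fail at every cluster point.*

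*Proof:* Let $A=10^5$ and $B=10^7$. Take

- class 1: $x_1=(1,0,1,1)$, $x_2=(1,0,-1,-1)$, $x_3=(B,-B,1,0)$;
- class 2: $x_4=(A,-A,0,0)$, $x_5=-x_4$, $x_6=-(x_1+x_2+x_3)$.

Define the set $\Omega$ by

$$p_1=p_2=10,\qquad p_3<0<p_4,\qquad \omega>0,\qquad r>0,\qquad F\le103.5,$$

and let $\Omega'$ be the same set with weak inequalities. Start at $b=0$, $w=(\frac12,-\frac12)$, $r=\frac12$, $p=(10,10,-\frac12,\frac12)$. There $F=100.625+2\ell(5)+4\log2<103.5$, so $\theta_0\in\Omega$.

*Bounds on $\Omega'$.* Put $\kappa=\omega r$ and $\tau=p_3+p_4$. From $|(b,w,r,p_3,p_4)|^2\le7$ I get $|\beta|<4$, $|\tau|<4$ and $\kappa<5$. In particular $\sigma(\pm\beta)>0.017$. Only $x_1$ and $x_2$ have $x_s\cdot p>0$, so

$$L=G(\tau)+\ell(\beta)+3\ell(-\beta),\qquad G(\tau)=\ell(\beta+\kappa(10+\tau))+\ell(\beta+\kappa(10-\tau)).$$

Since $|\ell'|\le1$ and $\ell(\beta)+\ell(-\beta)\ge2\log2$, it follows that $3.5\ge L\ge6\log2-20\kappa$. Hence $\kappa>0.03$, and $G$ is even and strictly convex.

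*The iterates stay in $\Omega$.* Along an update of $b$, $w$ or $r$, the objective does not increase. The bound $\kappa>0.03$ then keeps $\omega$ and $r$ from reaching zero.

At a point of $\Omega$, the right and left derivatives in $p_1$ are

$$m\pm\kappa A\sigma(\beta),\qquad m=10-\kappa\,(\sigma(-z_1)+\sigma(-z_2))\in[0,10]. \tag{3.1}$$

Those in $p_2$ are $10\pm\kappa A\sigma(\beta)$. As $\kappa A\sigma(\beta)>50$, the objective rises in both directions, and neither coordinate moves.

As a function of $p_3=t\in[-10-p_4,0]$, the objective is $t^2/2+G(t+p_4)$ plus a constant. This function is strictly convex, with derivative negative at $-p_4$ and positive at $0$. The old value lies in this interval, so the new $p_3$ lies in $(-p_4,0)$ and satisfies $p_3+G'(\tau)=0$. The same argument on the interval $|p_3+t|\le10$ shows that the new $p_4$ lies in $(0,-p_3)$ and satisfies $p_4+G'(\tau)=0$.

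*Cluster points.* Any cluster point $\bar\theta$ lies in $\Omega'$. The steps tend to zero by Theorem 2.1, so both of the last two equations hold at $\bar\theta$. Thus $\bar p_3=\bar p_4$, and their signs force $\bar p=(10,10,0,0)$.

At $\bar\theta$ the sample $x_3$ is also at a kink. The left derivative in $p_1$ is still $m-\kappa A\sigma(\beta)<0$. The right derivative is now

$$m+\kappa A\sigma(\beta)-\kappa B\sigma(-\beta)\le10+\kappa\,(A-0.017B)<0.$$

So (I) fails.

For (J), I use the familiar rescaling invariance of ReLU networks (compare [4]): $L$ is unchanged under $(r,p)\mapsto(\mu r,p/\mu)$ for $\mu>0$. Wherever $F$ is differentiable, this gives

$$r\,\frac{\partial F}{\partial r}-p\cdot\nabla_pF=r^2-|p|^2.$$

Passing to limits and convex hulls, every $g\in\partial F(\bar\theta)$ satisfies $\bar r g_r-\bar p\cdot g_p=\bar r^2-200<0$. So (J) fails. □

The Fréchet and limiting subdifferentials are contained in Clarke's, so joint stationarity fails for them too.

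### 3.2 Failure of the Distance Rule

**Proposition 3.2.** *Suppose each update selects the local minimizer closest in distance to the current value. For some $\lambda\in(0,1)$, data and starting point, the iterates are periodic, $F$ is constant on them, and none of them satisfies (2.5).*

*Proof:* Let class 1 consist of $\pm(2,-1),\pm(1,2)$ and class 2 of $\pm(1,-1),\pm(1,1)$. Each class is invariant under the rotation $Q$ through $90^\circ$, so $F$ is unchanged by $p\mapsto Qp$. Put

$$\psi(t)=\sum_sy_s\,\varphi(x_s\cdot(t,1))=|2t-1|+|t+2|-|t-1|-|t+1|.$$

Then $\psi(1)=2$. The slopes of $\psi$ on $(-2,-1)$, $(-1,\frac12)$, $(\frac12,1)$ and $(1,4)$ are $1,-1,3,1$ respectively.

For small $\delta>0$, start at the point $\theta^*$ with

$$b=\tfrac12(\beta,-\beta),\qquad w=\tfrac1{\sqrt2}(1,-1),\qquad r=1,\qquad p=(\delta,\delta).$$

Write $q_s=\varphi(x_s\cdot(1,1))$, so that $z_s=\beta+\sqrt2\,\delta q_s$. The derivatives of $F$ in $b$, $w$ and $r$ all vanish at $\theta^*$ if

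$$\frac{\lambda\beta}2-\sum_sy_s\,\sigma(-y_sz_s)=0,\qquad \lambda-\sqrt2\,\delta\sum_sy_sq_s\,\sigma(-y_sz_s)=0.$$

At $\delta=0$ this system has the solution $(\beta,\lambda)=(0,0)$, with Jacobian $\mathrm{diag}(2,1)$. The implicit function theorem gives a solution with $\beta=O(\delta)$ and $\lambda=\sqrt2\,\delta+O(\delta^2)\in(0,1)$. Fix this solution. Since $F$ is convex in each of $b$, $w$ and $r>0$, these coordinates are at local minima. They do not move, either at $\theta^*$ or at its rotations.

For $p=(\delta t,\delta)$ with $|t|\le4$, all $z_s$ are $O(\delta)$. Away from the kinks, therefore,

$$\frac{\partial F}{\partial p_1}=-\frac{\psi'(t)}{\sqrt2}+O(\delta). \tag{3.2}$$

For small $\delta$, the only local minimizer in $-2<t<4$ is $t=-1$. It is the closest one to $t=1$, so the update of $p_1$ sends $p$ to $(-\delta,\delta)=Qp$. By symmetry, every later update of $p_1$ or $p_2$ also applies $Q$. The iterates thus cycle through the four rotations of $\theta^*$.

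Near $\theta^*$ the only kink is the hyperplane $p_1=p_2$. By (3.2) and continuity, $\partial F/\partial p_1<-\frac12$ on both sides of it. Hence $F^\circ(\theta^*;e_{p_1})\le-\frac12$, and (2.5) fails at $\theta^*$. By symmetry it fails at all four points. □

## 4 Concluding Remarks

With exact downhill updates and $\lambda>0$, the convergence of Sheen's method follows from a midpoint inequality and the definition of Clarke's derivative. The conclusion is stationarity in each coordinate. It agrees with the interval condition of [9] unless kinks of opposite sign meet at the cluster point. It cannot be strengthened in general to that condition or to joint stationarity, and the downhill rule cannot be replaced by the distance rule. A guarantee of joint stationarity would require further assumptions or a change in the algorithm.
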